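\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\tr}{^{\rm T}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{A short proof of asymptotic normality for the index of a
non-monotone treatment regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh, Ma, Zhu and Wang estimate the index of a non-monotone treatment
difference from a doubly robust equation that contains two kernel smoothers.
We give a short proof of their main theorem, the root-$n$ asymptotic normality
of this estimator. Transposing the kernel matrix removes the estimated link
from the equation and leaves weights that do not involve the outcomes. No
kernel estimator has to be differentiated, and the theorem follows from
elementary exponential inequalities. The printed statement needs two
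corrections, to its bandwidth range and to its Jacobian under a misspecified
propensity score, and we show by examples that both are necessary. We also
derive the $n^{-2/5}$ rate for the boundary of the treatment region.
\end{abstract}

\section{Introduction}

A treatment that helps one patient may harm another, and an individualized
regime tries to tell the two apart from their covariates. If the treatment
difference is a function $Q$ of a single index, the best regime treats exactly
where $Q$ is positive. Learning it then amounts to estimating the index and
the zeros of $Q$. Fan et al.\ (2017) use concordance when $Q$ is monotone, and
Song et al.\ (2017) use splines. Ghosh, Ma, Zhu and Wang (2021), henceforth
GMZW, allow a non-monotone $Q$ and use a doubly robust kernel estimating
equation. Their Theorem 1 states that the resulting index estimator is
asymptotically normal, and their other two theorems rest on it. All our
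references to GMZW are to the arXiv version.

The usual analysis of such estimators, as in Ichimura (1993), expands the
kernel estimates in the parameter. The effect of smoothing is then found by
linearization, as in Newey (1994). GMZW follow this route. They project two
$U$-statistics, find the limits of four derivatives of kernel ratios, and
assemble three Jacobians from those limits. The derivatives in the index are
delicate, since at bandwidth $h$ their variance is of order $(nh^3)^{-1}$,
which does not tend to zero over the whole permitted range.

A different tradition uses the linearity of a smoother in the response.
Speckman (1988) does so for partially linear models. Lin and Han (2022),
Bruns-Smith et al.\ (2023) and Knaus (2024) study treatment effect estimators
through the weights that they place on the outcomes.

We apply this second idea to the equation of GMZW. It becomes a weighted sum
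of pseudo-outcomes, and we show that the weights converge, balance the link,
and can be replaced by their limit when multiplied by the noise. After that,
the only function to be differentiated is an explicit residual, and one
gradient gives all three Jacobians. The proof allows either working model to
be wrong, needs only second moments of the outcome, and uses no trimming or
sample splitting.

Theorem 1 of GMZW is false exactly as printed, and we prove it with two
corrections. First, its bandwidth exponent must lie in $(1/4,1/2)$, the range
that GMZW give in their Section 2, and not in the range $(1/8,1/2)$ of their
Condition (C5). Second, its Jacobian must be changed when the propensity model
is wrong.

Section \ref{sec:model} sets up the estimator and gives the basic identity.
The results are stated in Section \ref{sec:theory}, the two corrections are
justified in Section \ref{sec:examples}, and Section \ref{sec:disc} comments
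on scope. The Appendix contains the proofs.

\section{Model and Estimation}\label{sec:model}

The data are $n$ independent copies of $(X,A,Y)$. The treatment $A\in\{0,1\}$
is independent of the potential outcomes $\{Y(0),Y(1)\}$ given $X$, we observe
$Y=Y(A)$, and
\[
E\{Y(1)-Y(0)\mid X\}=Q(T),\qquad T=\beta_0\tr X .
\]
Index vectors have the form $\beta=(1,\beta_L\tr)\tr$. We write $U=\beta\tr X$,
and $Z$ for $X$ without its first component. Let $\pi(X,\gamma)$ and
$\mu(X,\alpha)$ be working models for $\pi_0(X)=E(A\mid X)$ and
$\mu_0(X)=E\{Y(0)\mid X\}$. The parameter $\theta=(\alpha,\gamma)$ has an
estimator $\wh\theta$ with limit $\theta_0$, and we assume throughout that at
least one working model is correct at $\theta_0$. Put
\[
W=\frac{A}{\pi},\qquad H=\frac{(A-\pi)(Y-\mu)}{\pi(1-\pi)},\qquad
R(\beta,\theta)=H-WQ(U),
\]
and let $W_0,H_0,R_0$ be their values at $(\beta_0,\theta_0)$. Conditioning on
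$A$ gives
\begin{equation}\label{eq:dr}
E\{R(\beta_0,\theta)\mid X\}=\frac{(\pi_0-\pi)(\mu_0-\mu)}{\pi(1-\pi)},
\qquad\text{so that}\qquad E(R_0\mid X)=0 .
\end{equation}

We identify a variable with the list of its $n$ sample values. Products and
ratios are taken entrywise, a ratio with zero denominator is set to zero, and
$\Pn$ is the sample mean. For a symmetric kernel $K$, let $K_h(u)=K(u/h)/h$,
and let $M$ be the symmetric matrix with entries $M_{ij}=n^{-1}K_h(U_j-U_i)$.
GMZW estimate $Q(U)$ by $MH/MW$, and estimate $\beta_0$ by solving
$S_n(\beta,\wh\theta)=0$, where
\[
S_n(\beta,\theta)=\Pn\Big[\Big\{H+(1-W)\frac{MH}{MW}\Big\}\wh Z\Big],
\qquad \wh Z=Z-\frac{MZ}{M1}.
\]
This is their equation (2), with $E(Z\mid U)$ estimated by the kernel smoother
used in their proof.

The symmetry of $M$ gives $\Pn(b\,MH)=\Pn(H\,Mb)$ for any $b$. Hence
\begin{equation}\label{eq:transpose}
S_n=\Pn(H\wh D),\qquad\text{where}\quad
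\wh D=\wh Z+Mb,\quad b=\frac{(1-W)\wh Z}{MW}.
\end{equation}
The weights $\wh D$ involve neither the outcomes nor $\alpha$. Substituting
$H=WQ(U)+R$ yields the identity on which the proof rests:
\begin{equation}\label{eq:split}
S_n=\Pn\{WQ(U)\wh D\}+\Pn(R_0\wh D)+\Pn\{(R-R_0)\wh D\}.
\end{equation}
The first term will be negligible, the second asymptotically normal, and the
third asymptotically linear in the parameters.

\section{Theoretical Properties}\label{sec:theory}

Let $w=E(W_0\mid X)=\pi_0(X)/\pi(X,\gamma_0)$, and define
\[
m_\beta(t)=E(Z\mid U=t),\quad \bar w_\beta(t)=E(w\mid U=t),\quad
\ell_\beta(t)=\frac{E(wZ\mid U=t)}{\bar w_\beta(t)} .
\]
The limit of $\wh D$ will be $D_\beta=Z-\ell_\beta(U)$, which satisfies
\begin{equation}\label{eq:orth}
E(wD_\beta\mid U)=0 .
\end{equation}
With $D_0=D_{\beta_0}$, put
\[
B=-E\{wQ'(T)D_0D_0\tr\},\qquad
B_\theta=E\{D_0\,\partial R(\beta_0,\theta_0)/\partial\theta\tr\}.
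\]
For $w=1$, the matrix $B$ has the form found by Balabdaoui et al.\ (2019) for
their simple score estimator. A weighted centering of the same kind as
$\ell_\beta$ appears in Ghosh et al.\ (2023). Below, $c$ and $C$ are positive
constants that may change from line to line.

\medskip\noindent\textbf{Regularity Conditions:}
\begin{enumerate}[label=(C\arabic*)]
\item $\beta_0$ is an interior point of a compact set $\Omega$ of index
vectors.
\item $K$ is symmetric, has bounded variation, vanishes outside $[-1,1]$ and
integrates to one. Also $\int_{-1}^xK>0$ for $0\le x\le1$, which is automatic
if $K\ge0$.
\item For every $\beta\in\Omega$, $U$ has a density $f_\beta$ supported on an
interval $I_\beta$, on which $c\le f_\beta\le C$.
\item $Q$ has a Lipschitz derivative. The functions
$f_\beta,m_\beta,\bar w_\beta,\ell_\beta$ are Lipschitz on $I_\beta$,
uniformly in $\beta$.
\item $h\asymp n^{-\kappa}$ with $1/4<\kappa<1/2$.
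\item For $\theta$ near $\theta_0$, $\pi$ and $\mu$ are continuously
differentiable in $\theta$ and are bounded together with their gradients. Both
$\pi$ and $\pi_0$ lie in $[c,1-c]$, and $E(Y^2\mid T)\le C$.
\item $B$ is nonsingular, and $\wh\theta-\theta_0=\Pn\phi_\theta+o_p(n^{-1/2})$
for some $\phi_\theta$ with mean zero and finite variance.
\end{enumerate}

Apart from (C5), these are the conditions of GMZW, with less smoothness and
with their tacit requirements written out. The positivity in (C2) keeps the
limiting denominators of the estimator away from zero. The requirements on
$\bar w_\beta$ and $\ell_\beta$ add nothing when the propensity model is
correct, and otherwise concern conditional means that GMZW differentiate.
Their argument also uses conditional second moments, the derivatives of the
working models, and the inverse of the Jacobian. The expansion of $\wh\theta$
is the usual one for likelihood and estimating equation fits (White, 1982).

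By (C1) and (C3), $X$ is bounded. We extend $\ell_\beta$ continuously by
constants outside $I_\beta$, and extend $Q$ to the line with a bounded
Lipschitz derivative. Let $\tau=(\log n/n)^{1/2}$ and
$V=R_0^2+E(R_0^2\mid X)$. The first lemma is a case of the self-normalized
martingale inequality of Bercu and Touati (2008); see also Delyon (2009).

\begin{Lem}\label{lem:mart}
Let each $a_i$ be a real function of $X_1,\dots,X_n$ and $A_1,\dots,A_{i-1}$.
For any constants $s,L>0$, with probability at least $1-2n^{-L}$,
\[
|\Pn(R_0a)|\le\tau\{Ls+s^{-1}\Pn(Va^2)\}.
\]
\end{Lem}

\begin{Lem}\label{lem:holder}
Under (C1), (C3), (C4) and (C6), both
$\sup_{I_\beta}|\ell_\beta-\ell_{\beta'}|$ and $|D_\beta-D_{\beta'}|$ are at
most $C|\beta-\beta'|^{1/3}$ for all $\beta,\beta'\in\Omega$.
\end{Lem}

\begin{Lem}\label{lem:weights}
Assume (C1)--(C4) and (C6), and let $h\asymp n^{-\kappa}$ with $0<\kappa<1/2$.
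Uniformly over $\beta\in\Omega$ and $|\gamma-\gamma_0|\le\tau$,
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\Pn|\wh D-D_\beta|^2=o_p(1)$;
\item $\Lambda_n\equiv\Pn\{WQ(U)\wh D\}=O_p(h^2)+o_p(n^{-1/2})$;
\item $\Pn\{R_0(\wh D-D_0)\}=o_p(n^{-1/2}+|\beta-\beta_0|)$.
\end{enumerate}
\end{Lem}

\begin{Th}\label{th:main}
Assume (C1)--(C7), and let $\wh\beta\in\Omega$ satisfy
$S_n(\wh\beta,\wh\theta)=o_p(n^{-1/2})$. Suppose either that $\wh\beta$ is
consistent, or that $\beta_0$ is the only zero in $\Omega$ of
$\Psi(\beta)=E(H_0D_\beta)$. Then, with $\phi=R_0D_0+B_\theta\phi_\theta$,
\[
\sqrt n(\wh\beta_L-\beta_{0L})=-B^{-1}\sqrt n\,\Pn\phi+o_p(1)
\ \to\ N\{0,\,B^{-1}E(\phi\phi\tr)(B^{-1})\tr\}
\]
in distribution. Consistent solutions exist. If $K$ is continuous, they can be
taken to be exact roots with probability tending to one.
\end{Th}

The alternative in the hypothesis only excludes spurious distant roots, as the
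Taylor expansion of GMZW must also do. The matrix $E(\phi\phi\tr)$ is their
$\mathbf V_1$, and $B$ is their $\mathbf B$ when the propensity model is
correct. Both identifications are checked in Appendix \ref{app:compare}.

The rate for the boundary of the treatment region, Theorem 2 of GMZW, is a
consequence. For a nonrandom bandwidth $g\asymp n^{-1/5}$, let
\[
\wh Q(t)=\frac{\Pn\{H(\wh\theta)K_g(\wh\beta\tr X-t)\}}
{\Pn\{W(\wh\gamma)K_g(\wh\beta\tr X-t)\}},\qquad
r=f_{\beta_0}\bar w_{\beta_0},\qquad \sigma^2(t)=E(H_0^2\mid T=t).
\]

\begin{Th}\label{th:root}
In the setting of Theorem \ref{th:main}, let $z_0$ be the only zero of $Q$ in
a compact interval $J$ contained in the interior of $I_{\beta_0}$. Suppose
that $Q'(z_0)\ne0$, that $Q''(z_0)$ and $r'(z_0)$ exist, and that $\sigma^2$
is continuous at $z_0$. Then any zero $\wh z\in J$ of $\wh Q$ satisfies
\[
\wh z-z_0=-g^2\Big\{\frac{r'(z_0)}{r(z_0)}+\frac{Q''(z_0)}{2Q'(z_0)}\Big\}
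\int u^2K(u)\,du+N_n+o_p(n^{-2/5}),
\]
where $N_n$ is a centered sample mean with
$ng\,{\rm var}(N_n)\to f_{\beta_0}(z_0)\sigma^2(z_0)\{r(z_0)Q'(z_0)\}^{-2}\int K^2$.
In particular, $\wh z-z_0=O_p(n^{-2/5})$.
\end{Th}

\section{Examples}\label{sec:examples}

This section shows that the two corrections cannot be avoided. It is not used
in the proofs. Let $X$ be uniform on the unit sphere of $\mathbb R^3$, and
take $\beta_0=(1,1,0)\tr$, $\pi_0=1/2$ and $Y=AT+\varepsilon$ with an
independent standard normal error. Thus $Q(t)=t$. Use the correct model
$\mu(X,\alpha)=\alpha$ and the Epanechnikov kernel.

For every $\beta$, the index $U$ is uniform on $[-|\beta|,|\beta|]$, and
$m_\beta(t)=\lambda t$ with $\lambda=\beta_L/|\beta|^2$. Also
$\Gamma\equiv E\{{\rm cov}(Z\mid T)\}={\rm diag}(1/6,1/3)$. Both examples
satisfy all the conditions printed in GMZW.

\subsection{Example 1: the Jacobian}

Take $h=n^{-1/3}$, and fit ${\rm logit}\,\pi={\rm logit}(0.4)+\gamma X^{(1)}$
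by maximum likelihood, where $X^{(1)}$ is the first covariate. The expected
score vanishes at $\gamma_0=0$, so $w=5/4$ and $B=-5\Gamma/4$. When $w$ is
constant, the first term in the matrix $\mathbf B$ of GMZW vanishes. The second
does not involve $w$ and equals $-\Gamma$, by Appendix \ref{app:compare}.
The printed asymptotic variance is therefore $25/16$ times the true one.

\subsection{Example 2: the bandwidth}

Now fit the correct model ${\rm logit}\,\pi=\gamma$, and take $h=n^{-\kappa}$
with $1/8<\kappa\le1/4$. We use the notation of Appendix \ref{app:weights}, in
which $\eta=o(h)$ for these bandwidths. Let
$q(u)=k(u)^{-1}\int_{I_\beta}(t-u)K_h(t-u)\,dt$. This function is $O(h)$ and
vanishes unless $u$ is within $h$ of an endpoint, so $\Pn|q(U)|=O(h^2)$. By
\eqref{eq:bern}, both $MU/M1-U$ and $M(WU)/MW-U$ equal $q(U)+O(h\eta)$. The
term of \eqref{eq:sym} that contains $\xi$ is $O(h\eta)$ as well. Hence
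\eqref{eq:bal} becomes
\[
\Lambda_n=\Pn[\{(1-W_0)\xi-\lambda U\}q(U)]+o_p(h^2).
\]
The summands are $O(h)$, so Hoeffding's inequality replaces this average by
its mean at a cost $O(h\tau)$. Since $E(W_0\mid X)=1$, that mean is
\[
-\lambda E\{Uq(U)\}=c_K\lambda h^2+O(h^3),\qquad
c_K=\int_0^1\frac{\int_x^1uK(u)\,du}{\int_{-1}^xK(u)\,du}\,dx>0 .
\]
These bounds are uniform in $\beta$, by Step 4 of Appendix \ref{app:weights}.
Consistent roots exist by Appendix \ref{app:main}, and by \eqref{eq:expand}
they satisfy
\[
\wh\beta_L-\beta_{0L}=\Gamma^{-1}\Pn\phi+(3c_Kh^2,0)\tr+o_p(h^2).
\]
Thus $\sqrt n(\wh\beta_L-\beta_{0L})$ has a limit with nonzero mean if
$\kappa=1/4$, and diverges if $\kappa<1/4$.

\section{Discussion}\label{sec:disc}

The simplification comes from \eqref{eq:split}. The Jacobian arises from a
term that already carries the small factor $R-R_0$, so mere consistency of the
weights is enough to identify it. For this reason no derivative of $K$ is
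needed, and nothing changes at $\kappa=1/3$.

We have kept the lower bound that GMZW impose on the index density. It is
restrictive, and it excludes Gaussian covariates. We have not treated their
Theorem 3, on the estimated value of the regime, or bandwidths chosen from the
data.

\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Lemma \ref{lem:mart}}

Given $X_1,\dots,X_n$, the variables $d_i=\tau R_{0i}a_i/s$ are martingale
differences, by \eqref{eq:dr}. Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real
$x$, successive conditioning gives
\[
E\exp\sum_i\{d_i-\tau^2V_ia_i^2/(2s^2)\}\le1 .
\]
By Markov's inequality, the sum exceeds $L\log n=Ln\tau^2$ with probability at
most $n^{-L}$. Multiply by $s/(n\tau)$, and repeat with $-a$ in place of $a$.
\qed

\subsection{Proof of Lemma \ref{lem:holder}}

The function $\Delta=\ell_\beta-\ell_{\beta'}$ is bounded and Lipschitz,
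uniformly in $\beta$ and $\beta'$. Let $U'$ be the index at $\beta'$. By
\eqref{eq:orth},
\[
E[w\{Z-\ell_\beta(U)\}\tr\Delta(U)]=0
=E[w\{Z-\ell_{\beta'}(U')\}\tr\Delta(U')].
\]
Replacing $U'$ by $U$ on the right costs $O(|\beta-\beta'|)$. Subtraction then
gives $E\{w|\Delta(U)|^2\}\le C|\beta-\beta'|$. If
$s=\sup_{I_\beta}|\Delta|$, then $|\Delta|\ge s/2$ on a subinterval of
$I_\beta$ of length $cs$, so this expectation is at least $cs^3$. Finally,
$D_\beta-D_{\beta'}=-\Delta(U)+O(|\beta-\beta'|)$. \qed

\subsection{Proof of Lemma \ref{lem:weights}}\label{app:weights}

Put $\eta=\tau h^{-1/2}$ and $\epsilon=h+\eta$. Since $0<\kappa<1/2$,
\[
\tau=o(h),\qquad \epsilon=O(h^{1/2}),\qquad \epsilon\eta=o(n^{-1/2}).
\]
We use the standard device of a fine net, as in H\"ardle et al.\ (1993). Until
Step 4, $\beta$ lies in a $1/n$-net of $\Omega$ with polynomially many points.
Each use of Bernstein's inequality, Hoeffding's inequality or Lemma
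\ref{lem:mart} (coordinatewise for vectors) fails with probability
$O(n^{-L})$, where $L$ is as large as we like. All the $O(\cdot)$ bounds below
therefore hold simultaneously in $i$ and $\beta$, on an event whose
probability tends to one. They hold for all $\gamma$ because $W=W_0+O(\tau)$.
We write $f,m,\bar w,\ell,Q$ for the values of
$f_\beta,m_\beta,\bar w_\beta,\ell_\beta,Q$ at $U$.

\medskip\noindent\emph{Step 1: proof of (a).}
Let $G$ be a bounded function of $(X,A)$. Given $X_i$, the variables
$K_h(U_j-U_i)G_j$, $j\ne i$, are independent, with size and variance
$O(1/h)$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
(MG)_i=\int_{I_\beta}K_h(t-U_i)E(G\mid U=t)f_\beta(t)\,dt+O(\eta).
\end{equation}
The same holds with $|K(u)|$ or $uK(u)$ in place of $K(u)$. In particular,
$\sum_j|M_{ij}|=O(1)$.

Let $e_i$ indicate that $U_i$ is within $2h$ of an endpoint of $I_\beta$. By
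Hoeffding's inequality, $\Pn e=O(h)$. Let $k(u)=\int_{I_\beta}K_h(t-u)\,dt$.
On $I_\beta$ this is bounded away from zero by (C2), and it equals one at
distance at least $h$ from the endpoints. By \eqref{eq:bern} and (C4), the
lists $M1$, $MZ$ and $MW$ equal $kf$, $kfm$ and $kf\bar w$ up to
$O(\epsilon)$. Hence, with $\xi=Z-m$,
\[
\wh Z=\xi+O(\epsilon),\qquad b=b^*+O(\epsilon),\qquad
b^*\equiv\frac{(1-W_0)\xi}{kf\bar w}.
\]
Now $b^*$ is bounded and $E(b^*\mid U)=(m-\ell)/(kf)$. Applying
\eqref{eq:bern} to $b^*$ gives $Mb=m-\ell+O(\epsilon+e)$, so
\begin{equation}\label{eq:limit}
\wh D_i=D_{\beta i}+O(\epsilon+e_i).
\end{equation}
This proves (a).

\medskip\noindent\emph{Step 2: proof of (b).}
By the symmetry of $M$ and the definition of $b$,
\begin{equation}\label{eq:bal}
\Lambda_n=\Pn(Q\wh Z)+n^{-1}\sum_ib_i\sum_jM_{ij}W_j(Q_j-Q_i).
\end{equation}
In the inner sum, $Q_j-Q_i=Q'(U_i)(U_j-U_i)+O(h^2)$. By \eqref{eq:bern} for
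the odd kernel $uK(u)$, that sum is $O\{h(\epsilon+e_i)\}$. The last term of
\eqref{eq:bal} is thus $O(h\epsilon)$.

For the first term, put $p=Q/M1$. By Step 1, $p_i-p_j=O(\epsilon+e_i)$
whenever $M_{ij}\ne0$. Since
$\Pn(Q\wh Z)=n^{-1}\sum_{i,j}M_{ij}p_i(Z_i-Z_j)$ and $Z=m+\xi$, symmetry gives
\begin{equation}\label{eq:sym}
\Pn(Q\wh Z)=\frac1{2n}\sum_{i,j}M_{ij}(p_i-p_j)(m_i-m_j)
+\frac1n\sum_i\xi_i\sum_jM_{ij}(p_i-p_j).
\end{equation}
The first sum is $O(h\epsilon)$. Given $U_1,\dots,U_n$, the $\xi_i$ are
independent, bounded and centered, and their coefficients are fixed and of
size $O(\epsilon+e_i)$. Hoeffding's inequality bounds the second sum by
$O(\tau h^{1/2})=O(h\eta)$. Thus
$\Lambda_n=O(h\epsilon)=O(h^2)+o(n^{-1/2})$.

\medskip\noindent\emph{Step 3: proof of (c).}
Let $\bar b=E(b^*\mid X)$ and $\zeta=b^*-\bar b$. We split $M\zeta$ into its
triangular parts, as is usual for quadratic forms (Hall, 1984):
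\begin{gather*}
\wh D-D_0=M(b-b^*)+\frac{K(0)}{nh}\,\zeta+u+v,\\
u_i=\sum_{j>i}M_{ij}\zeta_j,\qquad
v_i=(\wh Z+M\bar b-D_0)_i+\sum_{j<i}M_{ij}\zeta_j .
\end{gather*}
We bound the average of $R_0$ times each of the four terms, using
$\Pn V=O_p(1)$.

Lemma \ref{lem:mart} with $a_j=K_h(U_j-U_i)$ and $s=h^{-1/2}$ gives
$(MR_0)_i=O(\eta)(1+\sum_j|M_{ij}|V_j)$. Averaging over $i$ gives
$\Pn|MR_0|=O_p(\eta)$. The first term therefore contributes
$\Pn\{(b-b^*)MR_0\}=O_p(\epsilon\eta)$. The second contributes $O_p(\eta^2)$.
Bernstein's inequality gives $u_i=O(\eta)$. Hence Lemma \ref{lem:mart}, with
$s=\eta$ and the observations in reverse order, shows that the third
contributes $O_p(\tau\eta)$. All three bounds are $o_p(n^{-1/2})$.

The first three terms are themselves $O(\epsilon)$, so \eqref{eq:limit} and
Lemma \ref{lem:holder} give $v_i=O(\epsilon+e_i+|\beta-\beta_0|^{1/3})$. If
$|\beta-\beta_0|>h$, Lemma \ref{lem:mart} with $s=1$ gives
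$\Pn(R_0v)=O_p(\tau)=o_p(|\beta-\beta_0|)$. If $|\beta-\beta_0|\le h$, then
$e_i\le e_i^*$, the indicator that $T_i$ is within $Ch$ of an endpoint of
$I_{\beta_0}$. This indicator does not depend on $\beta$, and $E(Ve^*)=O(h)$
by (C6). Hence $\Pn(V|v|^2)=O_p(h^{2/3})$ uniformly, and the choice
$s=h^{1/3}$ gives $\Pn(R_0v)=O_p(\tau h^{1/3})=o_p(n^{-1/2})$.

\medskip\noindent\emph{Step 4: leaving the net.}
Moving $\beta$ by at most $1/n$ from a net point changes $nM_{ij}$ by at most
$\omega(U_j-U_i)$, where $\omega(t)$ is the variation of $K_h$ on
$[t-C/n,t+C/n]$. We have $\omega\le C/h$ and $\int\omega\le C/(nh)$, so
Bernstein's inequality gives $n^{-1}\sum_j\omega(U_j-U_i)=O(\eta^2)$. The
denominators $M1$ and $MW$ thus stay bounded away from zero, and each
$\wh D_i$ changes by $O(\eta^2)=o(n^{-1/2})$. Also $Q(U)$ changes by $O(1/n)$
and $D_\beta$ by $O(n^{-1/3})$. Hence (a)--(c) hold on all of $\Omega$. \qed

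\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

With probability tending to one $|\wh\gamma-\gamma_0|\le\tau$, so Lemma
\ref{lem:weights} applies. By \eqref{eq:transpose}, part (a) and the
Cauchy--Schwarz inequality, $S_n(\beta,\wh\theta)=\Pn(H_0D_\beta)+o_p(1)$
uniformly on $\Omega$. By Lemma \ref{lem:holder} and the law of large numbers,
this converges uniformly to the continuous function $\Psi$. Thus $\wh\beta$ is
consistent under either hypothesis.

The gradient of $R$ in $(\beta_L,\theta)$ is continuous and bounded by
$C(1+|Y|)$. Uniformly on any shrinking neighborhood of $(\beta_0,\theta_0)$,
it therefore differs from its value at that point by $o_p(1)$ in $L^2(\Pn)$.
The same is true of $\wh D$ and $D_0$, by part (a) and Lemma
\ref{lem:holder}. By \eqref{eq:orth},
\[
E\{D_0\,\partial R(\beta_0,\theta_0)/\partial\beta_L\tr\}
=-E\{wQ'(T)D_0Z\tr\}=B .
\]
The mean value theorem now shows that the third term of \eqref{eq:split} is
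\[
\{B+o_p(1)\}(\beta_L-\beta_{0L})+\{B_\theta+o_p(1)\}(\wh\theta-\theta_0).
\]
Part (c) handles the second term. Hence, uniformly on any shrinking
neighborhood of $\beta_0$ and for every $0<\kappa<1/2$,
\begin{equation}\label{eq:expand}
S_n(\beta,\wh\theta)=\Lambda_n+\Pn\phi+B(\beta_L-\beta_{0L})
+o_p(n^{-1/2}+|\beta-\beta_0|).
\end{equation}
Under (C5), part (b) gives $\Lambda_n=o_p(n^{-1/2})$. Setting $\beta=\wh\beta$
gives first $\wh\beta-\beta_0=O_p(n^{-1/2})$ and then the stated expansion.
The central limit theorem gives the limit law.

For existence, \eqref{eq:expand} shows that
$\beta_L=\beta_{0L}-B^{-1}\Pn\phi$ solves the equation up to $o_p(n^{-1/2})$.
Suppose that $K$ is continuous. On the ball $|\beta_L-\beta_{0L}|\le h$, the
map $\beta_L\mapsto\beta_L-B^{-1}S_n(\beta,\wh\theta)$ equals
$\beta_{0L}+o_p(h)$ uniformly, for every $0<\kappa<1/2$. With probability
tending to one it is a continuous map of the ball into itself, and Brouwer's
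theorem gives an exact root. \qed

\subsection{Proof of Theorem \ref{th:root}}

Here we use one result on empirical processes. For a measurable VC-subgraph
class with envelope $F$,
$E\sup_\varphi|(\Pn-E)\varphi|\le C(EF^2/n)^{1/2}$, where $C$ depends only on
the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). It
applies to a fixed function multiplied by indicators of half-spaces, also
after another fixed function is subtracted.

Let $\nu_n(\beta,t)=(\Pn-E)\{H_0K_g(U-t)\}$. The kernel $K_g$ is a signed
mixture of indicators of half-lines, with total mass $O(1/g)$. For
$|\beta-\beta_0|+|t-z_0|\le\rho$, the functions
$H_0\{1(U-t>x)-1(T-z_0>x)\}$ have the envelope $|H_0|1(|T-z_0-x|\le C\rho)$.
Its second moment is $O(\rho)$ uniformly in $x$, and the same holds for closed
half-lines. Hence
\begin{equation}\label{eq:modulus}
\sup_{|\beta-\beta_0|+|t-z_0|\le\rho}|\nu_n(\beta,t)-\nu_n(\beta_0,z_0)|
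=O_p(\rho^{1/2}n^{-3/10}).
\end{equation}
A change of variables gives
$ng\,{\rm var}\{\nu_n(\beta_0,z_0)\}\to f_{\beta_0}(z_0)\sigma^2(z_0)\int K^2$.

The maximal inequality also gives
$\sup_t\Pn\{(1+|Y|)1(|T-t|\le2g)\}=O_p(g)$. Replacing $H(\wh\theta)$ by $H_0$
in the numerator of $\wh Q$ therefore costs $O_p(n^{-1/2})$. Next,
$E\{H_0K_g(U-t)\}=E\{wQ(T)K_g(U-t)\}$. For $|\beta-\beta_0|\le g$, bounded
variation gives $E|K_g(U-t)-K_g(T-t)|=O(|\beta-\beta_0|/g)$, and
$Q(T)=O(g+|t-z_0|)$ wherever this difference is nonzero. Since
$\wh\beta-\beta_0=O_p(n^{-1/2})$, the equation $\wh Q(\wh z)=0$ becomes
\[
0=\int K(u)(rQ)(\wh z+gu)\,du+\nu_n(\wh\beta,\wh z)
+O_p(n^{-1/2})+o_p(|\wh z-z_0|).
\]
By \eqref{eq:modulus} with $\rho$ fixed,
$\nu_n(\wh\beta,\wh z)=O_p(n^{-3/10})$. Thus $Q(\wh z)=o_p(1)$, and $\wh z$ is
consistent. By Taylor's formula, the integral equals
\[
rQ'\cdot(\wh z-z_0)+g^2(r'Q'+rQ''/2)\int u^2K(u)\,du+o_p(g^2+|\wh z-z_0|),
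\]
with $r$, $Q$ and their derivatives evaluated at $z_0$. It follows that
$\wh z-z_0=O_p(n^{-3/10})$. Using \eqref{eq:modulus} again with
$\rho=n^{-1/4}$ gives
$\nu_n(\wh\beta,\wh z)=\nu_n(\beta_0,z_0)+o_p(n^{-2/5})$. The theorem follows
with $N_n=-\nu_n(\beta_0,z_0)/\{r(z_0)Q'(z_0)\}$. \qed

\subsection{Agreement with the printed formulas}\label{app:compare}

This subsection only translates notation, and everything in it is evaluated at
$(\beta_0,\theta_0)$. Since $E\{(1-w)(Z-m)\mid T\}/\bar w=m-\ell$, the
function $\boldsymbol\phi_\beta$ of GMZW is
\[
(R_0+Q)(Z-m)+(m-\ell)R_0-Q(Z-m)=R_0D_0 .
\]
Let $\chi=(1-w)(1-\pi)^{-1}\partial\mu/\partial\alpha\tr$, the derivative of
\eqref{eq:dr} in $\alpha$. Their $\mathbf B_\alpha$ is
$E\{(Z-m)\chi+(m-\ell)E(\chi\mid T)\}=E(D_0\chi)$. The derivative of
\eqref{eq:dr} in $\gamma$ is zero if $\mu$ is correct. If $\pi$ is correct, it
is $(\mu-\mu_0)\{\pi(1-\pi)\}^{-1}\partial\pi/\partial\gamma\tr$, and
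$\ell=m$. In both cases we recover their $\mathbf B_\gamma$. Thus
$B_\theta=(\mathbf B_\alpha,\mathbf B_\gamma)$ and
$E(\phi\phi\tr)=\mathbf V_1$. Here we read their $\boldsymbol\phi_\alpha$ and
$\boldsymbol\phi_\gamma$ as the influence functions of $\wh\alpha$ and
$\wh\gamma$, as intended. The displayed formulas omit, respectively, a factor
$1-A$ in the inverted matrix and a minus sign.

When $w$ is constant, their $\mathbf B$ reduces to
$\int Q(t)(\Sigma f_{\beta_0})'(t)\,dt$, where $\Sigma(t)={\rm cov}(Z\mid T=t)$.
Integration by parts turns this into $-E\{Q'(T)\Sigma(T)\}$, which is $B$ when
$w=1$, provided that $\Sigma$ vanishes at the endpoints. To see that it does,
let $s(\beta)$ be the maximum of $\beta\tr x$ over the support of $X$, a
convex function of $\beta_L$. Condition the inequality $U'\le s(\beta')$ on
$U=t$ and let $t\uparrow s(\beta)$. This shows that $m_\beta\{s(\beta)\}$ is a
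subgradient. It is continuous in $\beta$ by Lemma \ref{lem:holder}, because
$\ell_\beta=m_\beta$, so $s$ is differentiable at $\beta_0$. Hence
$\beta_0\tr x$ has a unique maximizer on the support, and $\Sigma$ vanishes at
the right endpoint. The left endpoint is treated in the same way.

\end{document}
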